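# Robustness Ratios of Deterministic Formulations for Monotone Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure a decision for the stochastic linear complementarity problem by its root mean square distance to the scenario solution sets, divided by the least possible such distance. Suppose that the scenario matrices are $\mu$-strongly monotone with norm at most $L$, and let $\kappa=L/\mu\ge8$. We show that expected residual minimization has worst-case ratio at least $\kappa/5$ for every continuous residual function, already in three variables. We introduce a formulation with ratio at most $\sqrt\kappa$. No formulation that depends only on the distribution of $M(\omega)x+q(\omega)$ at each single point $x$ can guarantee less than $\sqrt{\kappa-2}$ in all dimensions. If the scenarios are merely monotone and solvable, and only the expectation matrix is $\mu$-strongly monotone, the last two bounds become $\sqrt{4\kappa+1}$ and $\sqrt{4\kappa-7}$. The new formulation is a monotone complementarity problem whenever the expectation matrix is positive semi-definite.

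**Key words.** Stochastic linear complementarity problem; expected residual minimization; robust solution; minimax lower bound

## 1 Introduction

Let $M(\omega)\in R^{n\times n}$ and $q(\omega)\in R^n$ be random, with $E[\|M\|^2+\|q\|^2]<\infty$ and expectations $\bar M$ and $\bar q$. The stochastic linear complementarity problem (SLCP) is the system

$$x\ge0,\qquad y(x,\omega):=M(\omega)x+q(\omega)\ge0,\qquad x^Ty(x,\omega)=0. \tag{1.1}$$

Let $S(\omega)$ be its solution set in the scenario $\omega$, that is, the zero set of

$$\Phi(x,\omega):=\min(x,y(x,\omega)).$$

These sets seldom have a common point, so a decision is selected by a deterministic formulation. Two formulations are standard.

• **Expected Value (EV) Formulation** [11]: Solve LCP$(\bar M,\bar q)$.

• **Expected Residual Minimization (ERM) Formulation** [4]: Solve

$$\min_{x\in R^n_+}\ f(x):=E[\Psi(x,y(x,\omega))]. \tag{1.2}$$

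We allow any *residual function* $\Psi$, meaning a continuous function $\Psi:R^n_+\times R^n\to[0,\infty)$ that vanishes exactly when $\min(x,y)=0$. This includes $\sum_i\phi(x_i,y_i)^2$ for every continuous NCP function $\phi$, other norms and powers, and the regularized gap function [9].

Chen, Zhang and Fukushima [6] call (1.1) *monotone* if $\bar M$ is positive semi-definite. For finitely many monotone solvable scenarios, they bound $E[\mathrm{dist}(x,S(\omega))]$ by a multiple of $\sqrt{f(x)}$, where $f$ is defined by the penalized Fischer–Burmeister (FB) function [3]. They interpret this as robustness of ERM solutions. The bound, however, does not compare an ERM solution with the best available decision. For $p=1,2$, put

$$D_p(x):=\big(E[\mathrm{dist}(x,S(\omega))^p]\big)^{1/p},\qquad D_p^*:=\inf_{x\in R^n_+}D_p(x).$$

We ask how large the *robustness ratio* $D_p(x)/D_p^*$ of an ERM solution can be, and which formulation makes it smallest. The ratio is not automatically bounded.

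**Example 1.1** *Let $n=1$ and $M(\omega)\equiv1$. Let $q=-1$ with probability $1-\epsilon$ and $q=1/\epsilon$ with probability $\epsilon$. The scenario solutions are $1$ and $0$, so $D_2^*\le\sqrt\epsilon$ and $D_1(x)\ge(1-\epsilon)|1-x|$. Since $\bar q=\epsilon$, the EV solution is $0$. For the penalized FB function*

$$\phi(a,b)=\lambda\big(a+b-\sqrt{a^2+b^2}\big)+(1-\lambda)a_+b_+,\qquad 0<\lambda<1,$$

*we have $f(0)\le4$ and $f(x)\ge(1-\lambda)^2x^2/\epsilon$. Thus the ERM solutions tend to $0$ with $\epsilon$, and both formulations have unbounded ratio.*

We propose a third formulation.

• **Balanced Residual (BR) Formulation**: Find $x$ such that

$$x\ge0,\qquad G(x):=E\big[(I+M(\omega))^T\Phi(x,\omega)\big]\ge0,\qquad x^TG(x)=0. \tag{1.3}$$

In Example 1.1 it gives $x=1-\epsilon$, the minimizer of $D_2$.

Dividing the data by a positive constant does not change $S(\omega)$. We therefore scale a known bound on $\|M(\omega)\|$ to one before forming (1.3). For $\kappa\ge1$, we consider two classes of problems, in all dimensions and with all distributions.

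- $\mathcal A(\kappa)$: Almost surely, $\|M(\omega)\|\le1$, $M(\omega)$ is positive semi-definite and $S(\omega)\ne\emptyset$. In addition, $\bar M-I/\kappa$ is positive semi-definite.
- $\mathcal B(\kappa)$: Almost surely, $\|M(\omega)\|\le1$ and $M(\omega)-I/\kappa$ is positive semi-definite.

In $\mathcal B(\kappa)$ each scenario has a unique solution, so $\mathcal B(\kappa)\subset\mathcal A(\kappa)$.

One can minimize $D_p$ directly after solving all the scenario problems. The usual formulations avoid this by examining $y(x,\omega)$ only at points $x$ common to all scenarios. We say that a formulation has *order $k$* if its solution set is determined by the family of joint distributions of

$$\big(y(x^1,\omega),\dots,y(x^k,\omega)\big),\qquad x^1,\dots,x^k\in R^n.$$

EV and ERM have order one. So do formulations based on risk measures of a residual or on chance constraints, and, as we shall see, so does BR. Rules based on the dominance measure of [6] have order two.

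For $\kappa\ge8$, we obtain the following bounds on the worst case of $D_2(x)/D_2^*$.

| Formulation | $\mathcal B(\kappa)$ | $\mathcal A(\kappa)$ |
|---|---|---|
| EV; ERM with the penalized FB function | $\infty$ | $\infty$ |
| ERM with any residual function | $\ge\kappa/5$ | $\ge\kappa/5$ |
| BR | $\le\sqrt\kappa$ | $\le\sqrt{4\kappa+1}$ |
| Any formulation of order one | $\ge\sqrt{\kappa-2}$ | $\ge\sqrt{4\kappa-7}$ |

The lower bounds also hold for $p=1$. Moreover, no fixed order $k$ removes the growth $\sqrt\kappa$.

Earlier work on ERM gives error bounds [6, 8] and convex models based on gap functions [1, 5]. We know of no previous study of the robustness ratio. The vector $(I+M)^T\Phi$ is the search direction of the projection and contraction methods of He [12] and Solodov and Tseng [15] for deterministic problems. Our idea is to let its expectation define the decision.

The closest results in spirit concern projected fixed point equations. Tsitsiklis and Van Roy [16] obtained the approximation factor $(1-\theta^2)^{-1/2}$ for a $\theta$-contraction. For the standard contraction $x\mapsto[x-y(x,\omega)/\kappa]_+$ on $\mathcal B(\kappa)$, this factor is $\kappa$. Gordon [10] gave related Galerkin bounds for complementarity problems, and our upper bounds also use a Galerkin-type argument. Lower bounds from indistinguishable instances appear in [2, 13] for other observation models. We borrow that principle, but need different constructions.

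Section 2 treats the solvability of (1.3), assuming only that $\bar M$ is positive semi-definite. Section 3 proves the upper bounds and Section 4 the lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $[z]_+=\max(0,z)$. Positive semi-definite matrices need not be symmetric. We often omit $\omega$.

## 2 Existence of solution

We begin with a form of the inequality that underlies [12, 15], and with a standard existence criterion.

**Lemma 2.1** *For $x,y,x',y'\in R^n$, let $u=x-x'$, $v=y-y'$ and $\Delta=\min(x,y)-\min(x',y')$. Then*

$$\Delta^T(u+v)\ge\|\Delta\|^2+u^Tv.$$

**Proof:** The vectors $a=x-\min(x,y)$ and $b=y-\min(x,y)$ are nonnegative and orthogonal, and so are their primed counterparts. Hence

$$(u-\Delta)^T(v-\Delta)=(a-a')^T(b-b')=-a^Tb'-b^Ta'\le0.\qquad ∎$$

**Lemma 2.2** [7, Proposition 2.2.3] *Let $F:R^n_+\to R^n$ be continuous. If $\{x\ge0\mid F(x)^T(x-z)\le0\}$ is bounded for some $z\ge0$, then the problem $x\ge0$, $F(x)\ge0$, $x^TF(x)=0$ has a nonempty compact solution set.*

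Let $S_{BR}$ denote the solution set of (1.3).

**Theorem 2.1** *Suppose that $\bar M$ is positive semi-definite, and let $\beta=E[\|I+M\|^2]$.*

1. *For all $x,z$, we have $(G(x)-G(z))^T(x-z)\ge\|G(x)-G(z)\|^2/\beta$. In particular, $G$ is monotone and $S_{BR}$ is convex.*
2. *If some point solves (1.1) almost surely, then $S_{BR}$ is the set of all such points.*
3. *If LCP$(\bar M,\bar q)$ has a nonempty bounded solution set, then so does (1.3). If $\bar M$ is positive definite, then $S_{BR}$ is a singleton.*

**Proof:** Lemma 2.1 gives

$$(G(x)-G(z))^T(x-z)\ge E[\|\Phi(x)-\Phi(z)\|^2]+(x-z)^T\bar M(x-z). \tag{2.1}$$

By the Cauchy–Schwarz inequality, $\|G(x)-G(z)\|^2\le\beta E[\|\Phi(x)-\Phi(z)\|^2]$. This proves part 1.

For $x,z\in S_{BR}$, the left side of (2.1) is nonpositive. Hence $\Phi(x)=\Phi(z)$ almost surely, and $x=z$ if $\bar M$ is positive definite. A point with $\Phi(z)=0$ almost surely belongs to $S_{BR}$, so part 2 follows.

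Under either hypothesis of part 3, there is $z>0$ with $\bar Mz+\bar q>0$; see [6, Lemma 2.1]. Suppose that the set in Lemma 2.2, with $F=G$, contains points $x^j$ with $\|x^j\|\to\infty$. We may assume that $d^j=(x^j-z)/\|x^j-z\|$ converges to a unit vector $d\ge0$. By monotonicity, $G(z+td^j)^Td^j\le0$ for $0\le t\le\|x^j-z\|$. Consequently

$$E\big[\min(z+td,\ y(z)+tMd)^T(d+Md)\big]\le0\qquad\text{for all }t\ge0. \tag{2.2}$$

Divide by $t$, let $t\to\infty$, and apply Lemma 2.1 with $x'=y'=0$. We get $E[\|\min(d,Md)\|^2]+d^T\bar Md\le0$. Thus $Md\ge0$ and $d_i(Md)_i=0$ for all $i$, almost surely.

The integrand in (2.2) therefore increases to $d^Ty(z)+z^TMd$ as $t\to\infty$. Monotone convergence yields

$$d^T(\bar Mz+\bar q)+z^T\bar Md\le0.$$

This is impossible, because the first term is positive and the second is nonnegative. Lemma 2.2 completes the proof. ∎

By part 1, $G$ is co-coercive. Hence the iteration $x\leftarrow[x-sG(x)]_+$ with $0<s<2/\beta$ converges to a point of $S_{BR}$ whenever one exists [7, Section 12.1].

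**Lemma 2.3** *The BR formulation has order one.*

**Proof:** The function

$$H(x):=\tfrac12E\big[\|y(x)\|^2-\|[y(x)-x]_+\|^2\big],$$

which is the expected regularized gap function [9], is determined by the distributions of the individual vectors $y(x,\cdot)$. The moment assumption permits differentiation under the expectation. Since $\Phi=y-[y-x]_+$, we find $\nabla H=E[M^T\Phi+[y-x]_+]$. Thus

$$G(x)=\nabla H(x)+E\big[\Phi(x)-[y(x)-x]_+\big]$$

is determined by the same distributions. ∎

## 3 Robust solution

The constants in this section depend neither on the dimension nor on the distribution.

**Theorem 3.1** *Every problem in $\mathcal A(\kappa)$ has a unique BR solution $\hat x$, and*

$$D_2(\hat x)\le\sqrt{4\kappa+1}\,D_2^*.$$

*For a problem in $\mathcal B(\kappa)$, we have $D_2(\hat x)\le\sqrt\kappa\,D_2^*$.*

**Proof:** Existence and uniqueness follow from Theorem 2.1. We may assume $D_2^*<\infty$, so that $D_2$ is finite and 1-Lipschitz.

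Fix $z\ge0$. Let $X(\omega)$ be the projection of $z$ onto the closed convex set $S(\omega)$, which is measurable [14, Chapter 14]. Put

$$w=z-X,\qquad d=\hat x-X,\qquad r=\Phi(\hat x).$$

By (1.3), $G(\hat x)^T(\hat x-z)\le0$. Since $\hat x-z=d-w$ and $\Phi(X)=0$, Lemma 2.1 gives

$$E[\|r\|^2+d^TMd]\le E[r^T(I+M)d]\le E[r^T(I+M)w]\le E[\|r\|^2+\|w\|^2].$$

The last step uses $\|I+M\|\le2$. Hence

$$E[d^TMd]\le D_2(z)^2. \tag{3.1}$$

In $\mathcal B(\kappa)$ the left side is at least $D_2(\hat x)^2/\kappa$, which proves the second assertion.

In $\mathcal A(\kappa)$, the expression $|v|_M=(E[v^TMv])^{1/2}$ is a seminorm on square integrable random vectors. As $\hat x-z$ is deterministic, (3.1) implies

$$\kappa^{-1/2}\|\hat x-z\|\le|d-w|_M\le|d|_M+|w|_M\le2D_2(z). \tag{3.2}$$

In particular, $D_2$ attains its minimum on $R^n_+$. Take $z$ to be a minimizer. Since $E[X]\ge0$ and

$$D_2(E[X])^2\le E\big[\|E[X]-X\|^2\big]=D_2(z)^2-\|E[w]\|^2,$$

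we must have $E[w]=0$. Then (3.2) yields

$$D_2(\hat x)^2\le E[\|d\|^2]=\|\hat x-z\|^2+D_2(z)^2\le(4\kappa+1)D_2(z)^2.\qquad ∎$$

The measure used in [6] is $D_1$. For this measure we normalize the residual. Given $\epsilon>0$, let

$$G_\epsilon(x):=E\left[\frac{(I+M)^T\Phi(x)}{\max(\|\Phi(x)\|,\epsilon)}\right].$$

Since $Mv=y(x+v)-y(x)$, the resulting formulation has order two.

**Theorem 3.2** *For a problem in $\mathcal B(\kappa)$, (1.3) with $G_\epsilon$ in place of $G$ is solvable, and every solution $x$ satisfies*

$$D_1(x)\le\sqrt\kappa\,(D_1^*+\epsilon/2).$$

**Proof:** Let $X$ be the scenario solution, $d=x-X$ and $r=\Phi(x)$. By Lemma 2.1,

$$2\|r\|\|d\|\ge r^T(I+M)d\ge\|r\|^2+\|d\|^2/\kappa. \tag{3.3}$$

Thus $\|d\|\le2\kappa\|r\|$, and $D_1$ is finite. With $s=\max(\|r\|,\epsilon)$ we have $\|r\|^2\ge s^2-\epsilon s$, so

$$\frac{r^T(I+M)d}{s}\ge s+\frac{\|d\|^2}{\kappa s}-\epsilon\ge\frac{2\|d\|}{\sqrt\kappa}-\epsilon.$$

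Also $r^T(I+M)(z-X)/s\le2\|z-X\|$. Subtracting and taking expectations gives

$$G_\epsilon(x)^T(x-z)\ge2D_1(x)/\sqrt\kappa-\epsilon-2D_1(z).$$

The right side tends to infinity with $\|x\|$, so Lemma 2.2 applies to the continuous map $G_\epsilon$. At a solution, the left side is nonpositive for every $z\ge0$. ∎

**Remark 3.1** *In $\mathcal B(\kappa)$, (3.3) and $|r_i|\le\max(|d_i|,|(Md)_i|)$ give $\|d\|/(2\kappa)\le\|r\|\le\sqrt2\|d\|$. Hence ERM with $\Psi=\|\min(x,y)\|^2$ satisfies $D_2(x^*)\le2\sqrt2\,\kappa D_2^*$. We show next that no residual function improves the order of this bound.*

## 4 Lower bounds

We state the lower bounds in the form $D_1(x)>\rho D_2^*$. Since $D_1\le D_2$, this implies $D_p(x)>\rho D_p^*$ for both $p=1$ and $p=2$. Throughout this section, $\mu=1/\kappa$.

### 4.1 ERM formulation

**Theorem 4.1** *Let $n\ge3$ and $\kappa\ge8$, and let $\Psi$ be any residual function. There is a problem in $\mathcal B(\kappa)$, with symmetric matrices and finitely many scenarios, such that every solution $x^*$ of (1.2) satisfies*

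$$D_1(x^*)>\frac\kappa5\,D_2^*.$$

**Proof:** We construct a problem in which $y$ is larger on average at all good decisions than at one poor decision $x'$. Since $\Psi$ need not increase with $\|y\|$, we select the location and scale of the problem by a perturbed minimization.

The quadratic $(1-\gamma)(\gamma-\mu)$ exceeds $4\mu^2$ at $\gamma=0.9$ and vanishes at $\gamma=1$. Choose $\gamma\in(0.9,1)$ at which it equals $4\mu^2$, and put

$$\tau=2\gamma-\tfrac45\in(1,\tfrac65),\qquad\delta=\frac{\tau-1}{2\kappa}.$$

(i) *Location and scale.* Let $x^0=(3,\dots,3)^T$ and

$$K=\{(x,y)\mid\|x-x^0\|\le2,\ \|y\|\le1\}.$$

On $K$ we have $x>0$, so $\Psi$ vanishes exactly when $y=0$. Choose $\eta>0$ such that $\Psi\ge2\eta$ on $K\cap\{\|y\|\ge\delta/2\}$. For $\epsilon>0$ and $y\neq0$, define

$$V(x,y)=\|y\|-\delta\|x-x^0\|,\qquad W=\Psi-\eta V-\epsilon\log\|y\|.$$

On $K$, we have $W\ge\eta$ if $\|y\|\ge\delta/2$. We have $W\ge\eta\delta/2$ if $\|y\|\le\delta/2$ and $\|x-x^0\|\ge1$. On the other hand, taking first $y^0\ne0$ and then $\epsilon$ small gives $W(x^0,y^0)<\eta\delta/2$. Finally, $W\to\infty$ uniformly as $y\to0$. Thus $W$ attains its minimum over $K\cap\{y\ne0\}$ at a point $(x',y')$ with

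$$\|x'-x^0\|<1,\qquad0<\ell:=\|y'\|<\delta/2.$$

(ii) *The problem.* Let $v=y'/\ell$, and let $\xi$ be uniform on the unit circle of a two-dimensional subspace $P$ orthogonal to $v$. Define $y(x)=y'+M(x-x')$, where

$$M=(1+\mu-\gamma)vv^T+\gamma(I-vv^T)+2\mu(v\xi^T+\xi v^T).$$

On the span of $v$ and $\xi$, this matrix has trace $1+\mu$ and determinant $\mu$. Its eigenvalues are therefore $\mu$, $1$ and $\gamma$, and the problem belongs to $\mathcal B(\kappa)$.

From $M(\gamma v-2\mu\xi)=\mu v$, the zero of $y$ is

$$X=z+2\ell\xi,\qquad z:=x'-\kappa\gamma\ell v.$$

It is positive, since $\|X-x'\|\le\kappa\ell<1$, and so it is the scenario solution. Hence $D_2^*\le2\ell$, while $D_1(x)\ge\|x-z\|$ by Jensen's inequality. It suffices to show that $f>f(x')$ on the ball

$$N=\{x\mid\|x-z\|\le2\kappa\ell/5\}.$$

(iii) *Comparison.* For $x\in N$, we have $\|x-x'\|\le\frac75\kappa\ell$ and $\|y(x)\|\le2\kappa\ell<1$. Thus $(x,y(x))\in K$.

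Write $x=x'-tv+u$ with $u\perp v$. Then $t\ge\kappa\ell(\gamma-2/5)$, that is, $2\mu t\ge\tau\ell$. The component of $y(x)$ in $P$ is $\gamma u_P-2\mu t\xi$, where $u_P$ is the projection of $u$ onto $P$. It is nonzero almost surely. Jensen's formula for the mean of a logarithm over a circle gives

$$E[\log\|y(x)\|]\ge\log\max(\gamma\|u_P\|,2\mu t)\ge\log(\tau\ell).$$

It follows that $E[\|y(x)\|]\ge\tau\ell$, and hence

$$E[V(x,y(x))]\ge\tau\ell-\delta\|x'-x^0\|-2\kappa\ell\delta=V(x',y').$$

Now $E[W(x,y(x))]\ge W(x',y')$ and $f(x')=\Psi(x',y')$. Together these relations yield

$$f(x)\ge f(x')+\epsilon\log\tau\qquad\text{for all }x\in N.$$

Finally, replace $\xi$ by a uniform choice among $J\ge2$ equally spaced points of the circle. This preserves $E[X]=z$, $D_2(z)=2\ell$ and $f(x')$. As $J\to\infty$, the objective converges uniformly on $N$. Hence $f>f(x')$ on $N$ for large $J$. ∎

### 4.2 Formulations of order one

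We call two problems *$k$-equivalent* if $(y(x^1),\dots,y(x^k))$ has the same distribution in both, for all $x^1,\dots,x^k\in R^n$. A formulation of order $k$ assigns the same solution set to both problems.

**Theorem 4.2** *Let $\kappa>3$ and $0<\rho<\sqrt{\kappa-2}$. For all sufficiently large $n$, there are two 1-equivalent problems in $\mathcal B(\kappa)$ such that every $x\in R^n$ satisfies $D_1(x)>\rho D_2^*$ in at least one of them. The same holds in $\mathcal A(\kappa)$ for $0<\rho<\sqrt{4\kappa-7}$.*

**Proof:** Let $\gamma=1-2\mu$. Take $(a,\nu)=(2\mu,\mu)$ for $\mathcal B(\kappa)$, and $(a,\nu)=(\mu,0)$ for $\mathcal A(\kappa)$. Choose $c>0$ with

$$c^2<4(a-\nu)(\gamma-\nu)\le(1-a^2)(1-\gamma^2). \tag{4.1}$$

The second inequality holds in both cases, because it reduces to

$$1-3\mu\le(1-4\mu^2)(1-\mu)\qquad\text{and}\qquad1-2\mu\le(1-\mu^2)(1-\mu),$$

respectively. Put $h=c/a$. As $c$ approaches its upper limit, $1+h^2$ tends to $\kappa-2$ and $4\kappa-7$, respectively. Fix $c$ so that $1+h^2>\rho^2$.

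Let $(g,\xi)\in R\times R^{n-1}$ be uniform on the unit sphere. Write $x-x^0=(t,u)\in R\times R^{n-1}$, where $x^0$ is chosen below. For $\sigma=\pm1$ and a small $s\in(0,1/2)$, define

$$y^\sigma(x)=\begin{pmatrix}at-\sigma c\,\xi^Tu+cg/s\\ \gamma(1-\sigma sg)u-\gamma\xi\end{pmatrix}.$$

(i) *Membership.* The matrix $M^\sigma$ differs by at most $s$ in norm from

$$M_0=\begin{pmatrix}a&-\sigma c\xi^T\\0&\gamma I\end{pmatrix}.$$

For $v=(t,u)$,

$$v^TM_0v\ge at^2-c|t|\|u\|+\gamma\|u\|^2,\qquad\|M_0v\|^2\le(a|t|+c\|u\|)^2+\gamma^2\|u\|^2.$$

The right sides are quadratic forms in $(|t|,\|u\|)$. By (4.1), on the unit circle the first is strictly greater than $\nu$ and the second is strictly less than $1$. We can thus fix $s$, independently of $n$, so that $M^\sigma-\nu I$ is positive definite and $\|M^\sigma\|\le1$. Moreover, $E[M^\sigma]=\mathrm{diag}(a,\gamma I)$ with $a,\gamma\ge\mu$. Both problems belong to the required class.

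(ii) *Equivalence.* For fixed $x$,

$$y^\sigma(x)=\begin{pmatrix}at\\\gamma u\end{pmatrix}+B_\sigma\begin{pmatrix}g\\\xi\end{pmatrix},\qquad B_\sigma=\begin{pmatrix}c/s&-\sigma cu^T\\-\sigma\gamma su&-\gamma I\end{pmatrix}.$$

The off-diagonal blocks of $B_\sigma B_\sigma^T$ cancel, leaving

$$B_\sigma B_\sigma^T=\mathrm{diag}\big(c^2(s^{-2}+\|u\|^2),\ \gamma^2(I+s^2uu^T)\big).$$

By rotation invariance, the characteristic function of $B_\sigma(g,\xi)$ at $\theta$ depends only on $\|B_\sigma^T\theta\|$. It is therefore independent of $\sigma$.

(iii) *Separation.* The zero $X^\sigma$ of $y^\sigma$ is given by

$$X^\sigma-x^0=\left(\frac{\sigma h\|\xi\|^2}{1-\sigma sg}-\frac{hg}s,\ \frac{\xi}{1-\sigma sg}\right).$$

This vector is bounded uniformly in $n$. Choose $x^0$ so large that $X^\sigma$ and $x^0+(\sigma h,0)$ are positive for both signs. Then $X^\sigma$ is the scenario solution.

Since $E[g^2]=1/n$ and $\|\xi\|^2=1-g^2$, the vector $X^\sigma-x^0-(\sigma h,\xi)$ tends to zero in mean square as $n\to\infty$. Evaluating $D_2$ at $x^0+(\sigma h,0)$ gives $D_2^*\le1+o(1)$ in both problems.

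Given $x$, choose $\sigma$ with $\sigma t\le0$. In that problem, uniformly in $x$,

$$D_1(x)\ge E\Big[\sqrt{h^2+\|u-\xi\|^2}\Big]-o(1)\ge E\Big[\sqrt{h^2+\|\xi\|^2}\Big]-o(1)=\sqrt{1+h^2}-o(1).$$

The second inequality holds because the expectation is an even convex function of $u$. Since $\sqrt{1+h^2}>\rho$, the theorem follows. ∎

Letting $\kappa\to\infty$, we see that no formulation of order one has a bounded ratio over all problems with monotone solvable scenarios.

### 4.3 Formulations of higher order

**Theorem 4.3** *For every $k\ge1$ there is $c_k>0$ with the following property. For each $\kappa\ge8$, there are two $k$-equivalent problems in $\mathcal B(\kappa)$, of dimension $1+k\lceil\kappa\rceil$, such that every $x$ satisfies $D_1(x)>c_k\sqrt\kappa\,D_2^*$ in at least one of them.*

**Proof:** Index the rows and columns of an orthogonal matrix $O$ of order $k+1$ by $0,\dots,k$, and write

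$$O=\begin{pmatrix}o&v^T\\w&Q\end{pmatrix},\qquad F_s(O)=o+s\,v^T(I-sQ)^{-1}w\quad(|s|<1).$$

Let $E_\sigma$ denote expectation under Haar measure conditioned on $\det O=\sigma$. We first show that the power series

$$\delta(s):=E_+[F_s]-E_-[F_s]=2E[\det O\cdot F_s(O)]$$

is not identically zero. Its coefficient of $s^k$ is

$$2\sum_{i_1,\dots,i_k=1}^kE[\det O\cdot O_{0i_1}O_{i_1i_2}\cdots O_{i_k0}].$$

If a monomial omits a row, changing the sign of that row shows that the corresponding term vanishes. The other $k!$ terms correspond to the cycles of length $k+1$. By permuting columns and using $E[(\det O)^2]=1$, we find

$$E\Big[\det O\prod_jO_{j\pi(j)}\Big]=\frac{\mathrm{sgn}\,\pi}{(k+1)!}$$

for every permutation $\pi$. The coefficient is thus $2(-1)^k/(k+1)\ne0$. Fix $s\in(0,1/2]$ with $\delta(s)\ne0$, and put $c_k=|\delta(s)|/16$.

Let $m=\lceil\kappa\rceil$. In problem $\sigma$, draw $O_1,\dots,O_m$ independently from Haar measure conditioned on determinant $\sigma$. Write $x-x^0=(t,u)$, where $u=(u_1,\dots,u_m)$ and $u_l\in R^k$. Define $y=(y_0,y_1,\dots,y_m)$ by

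$$\begin{pmatrix}\alpha_l\\\beta_l\end{pmatrix}=O_l\begin{pmatrix}m^{-1/2}\\u_l\end{pmatrix},\qquad y_0=2\mu t-\frac{\sqrt\mu}{2\sqrt m}\sum_{l=1}^m\alpha_l,\qquad y_l=\frac{u_l-s\beta_l}2.$$

The matrix of this problem has the form

$$M=\begin{pmatrix}2\mu&-b^T\\0&C\end{pmatrix},\qquad\|b\|\le\frac{\sqrt\mu}2,\qquad\Big\|C-\frac12I\Big\|\le\frac14.$$

Hence $\|M\|\le3/4+\sqrt\mu/2\le1$. The quadratic form of $M-\mu I$ is at least

$$\mu t^2-\tfrac12\sqrt\mu\,|t|\|u\|+\tfrac18\|u\|^2\ge0.$$

Both problems therefore belong to $\mathcal B(\kappa)$.

Any $k$ vectors in $R^{k+1}$ are fixed by some reflection. Given $x^1,\dots,x^k$, choose for each $l$ a reflection $R_l$ that fixes all the vectors $(m^{-1/2},u_l^j)$. The substitution $O_l\mapsto O_lR_l$ exchanges the two distributions and leaves every $y(x^j)$ unchanged. The problems are thus $k$-equivalent.

The zero of $y$ has coordinates

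$$U_l=\frac{s}{\sqrt m}(I-sQ_l)^{-1}w_l,\qquad T=\frac{\sqrt\kappa}{4m}\sum_{l=1}^mF_s(O_l).$$

Here $\|U\|\le1$ and $|F_s|\le2$. For a sufficiently large $x^0$, common to both problems, this zero is positive and is the scenario solution.

The variance of $T$ is at most $\kappa/(4m)\le1/4$. Evaluating $D_2$ at $x^0+(E[T],0)$ gives $D_2^*<2$. The values of $E[T]$ in the two problems differ by $\sqrt\kappa|\delta(s)|/4$. For any $x$, one of the problems therefore has

$$D_1(x)\ge|t-E[T]|\ge\sqrt\kappa\,|\delta(s)|/8>c_k\sqrt\kappa\,D_2^*.\qquad ∎$$

## 5 Final remark

On $\mathcal B(\kappa)$, the best worst-case ratio for $D_2$ that ERM can achieve grows like $\kappa$. The BR formulation reduces it to $\sqrt\kappa$. For $\kappa>3$, its squared worst-case ratio is within $2$ of the best possible for formulations of order one on $\mathcal B(\kappa)$, and within $8$ on $\mathcal A(\kappa)$.

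These are worst-case statements about distance, and they do not rank the formulations by the probability that $y(x,\omega)\ge0$. Theorems 4.2 and 4.3 use nonsymmetric matrices in high dimension, so better constants may be possible for symmetric matrices or fixed $n$. For $D_1$, our upper bound uses a formulation of order two, and we do not know whether order one suffices.

## References

[1] R.P. Agdeppa, N. Yamashita and M. Fukushima, Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem, *Pacific J. Optim.*, **6** (2010) 3–19.

[2] P. Amortila, N. Jiang and C. Szepesvári, The optimal approximation factors in misspecified off-policy value function estimation, *Proc. ICML*, 2023; arXiv:2307.13332.

[3] B. Chen, X. Chen and C. Kanzow, A penalized Fischer-Burmeister NCP-function, *Math. Programming*, **88** (2000) 211–216.

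[4] X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.*, **30** (2005) 1022–1038.

[5] X. Chen, R.J.-B. Wets and Y. Zhang, Stochastic variational inequalities: residual minimization smoothing sample average approximations, *SIAM J. Optim.*, **22** (2012) 649–673.

[6] X. Chen, C. Zhang and M. Fukushima, Robust solution of monotone stochastic linear complementarity problems, *Math. Programming*, **117** (2009) 51–80. We refer to the preprint of 19 July 2005.

[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems, I and II*, Springer-Verlag, New York, 2003.

[8] H. Fang, X. Chen and M. Fukushima, Stochastic $R_0$ matrix linear complementarity problems, *SIAM J. Optim.*, **18** (2007) 482–506.

[9] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming*, **53** (1992) 99–110.

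[10] G.J. Gordon, Galerkin methods for complementarity problems and variational inequalities, arXiv:1306.4753, 2013.

[11] G. Gürkan, A.Y. Özge and S.M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Programming*, **84** (1999) 313–333.

[12] B. He, A new method for a class of linear variational inequalities, *Math. Programming*, **66** (1994) 137–144.

[13] W. Mou, A. Pananjady and M.J. Wainwright, Optimal oracle inequalities for solving projected fixed-point equations, arXiv:2012.05299, 2020.

[14] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[15] M.V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.*, **34** (1996) 1814–1830.

[16] J.N. Tsitsiklis and B. Van Roy, Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives, *IEEE Trans. Automat. Control*, **44** (1999) 1840–1851.
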